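# UNIMODAL ESTIMATORS OF A DISTRIBUTION FUNCTION: MARSHALL'S INEQUALITY AND THE EXACT TAIL EXPONENT

Claude

*Autonomous unpublished manuscript*

Let $\mathscr E$ be the family of distribution functions with a unimodal density, the mode being unknown. An estimator with values in $\mathscr E$ is constructed whose Kolmogorov error, for every $F\in\mathscr E$, is at most that of the sample distribution function with probability tending to one. The convergence is uniform on subfamilies whose densities stay uniformly away from having a flat top.

Over the whole of $\mathscr E$, the minimax probability that an $\mathscr E$-valued estimator errs by more than $\varepsilon$ is shown to be $\exp\{-(2/\kappa^2+o(1))n\varepsilon^2\}$ as $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. Here $\kappa=1.011\ldots$ is the value of an explicit finite-dimensional problem. For small $\varepsilon$, the best exponent among estimators not depending on $\varepsilon$ is also found, and it is strictly smaller.

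*AMS subject classifications.* 62G05, 62G20, 62C20.
*Key words and phrases.* Unimodal distribution function, asymptotically minimax, Marshall's lemma, moderate deviations.

## 1. Introduction

Dvoretzky, Kiefer and Wolfowitz (1956) established the asymptotically minimax (a.m.) character of the sample distribution function (d.f.) $F_n$. With the constant of Massart (1990), their inequality for the supremum norm reads
$$P_F(\|F_n-F\|>\varepsilon)\le 2e^{-2n\varepsilon^2}.\tag{1.1}$$
When $F$ is known to be concave, Kiefer and Wolfowitz (1976) obtained an a.m. estimator which is itself concave. They used Marshall's (1970) lemma, by which the least concave majorant of $F_n$ is never farther from $F$ than $F_n$ is, and they asked about the unimodal case. Lo (1986), using the method of Millar (1979), proved that $F_n$ is a.m. in $\mathscr E$. His main theorem concerns a unimodal estimator $\phi_n$ built on Venter's (1967) estimate of the mode. It states that
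$$\sqrt n\,\|\phi_n-F\|\le\sqrt n\,\|F_n-F\|+o_p(1)\tag{1.2}$$
on subfamilies $\mathscr E^*$ in which the density falls away from a unique mode at a prescribed polynomial rate.

Later work on unknown modes has mostly concerned the density. Bickel and Fan (1996) studied plug-in estimators. Birgé (1997) chose the mode by a minimum distance rule and matched, up to a lower order term and without smoothness, the $L^1$ risk of the Grenander estimator with known mode. For d.f.'s, Fang (2019) refined the Kiefer–Wolfowitz theory under strict concavity. Marshall-type inequalities with a factor of 2 or more are known for other shapes (Dümbgen, Rufibach and Wellner (2007); Kim, Guntuboyina and Samworth (2018)). The standard bound valid on all of $\mathscr E$ also has a factor 2: the nearest unimodal d.f. of Hartigan and Hartigan (1985) is within $2\|F_n-F\|$ of $F$. This turns the exponent 2 in (1.1) into $1/2$.

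We improve Lo's theorem in two ways. Theorem 2.1 gives an estimator which satisfies (1.2) at every $F\in\mathscr E$, with a remainder that is zero with probability tending to one. Theorem 2.2 treats all of $\mathscr E$ uniformly. It shows that for small $\varepsilon$ the optimal exponent for unimodal estimators is $2/\kappa^2=1.95\ldots$. Theorem 2.3 gives the optimal exponent when one estimator must serve for all small $\varepsilon$. The results are stated in Section 2 and proved in Section 3.

Several tools are borrowed. The first estimator applies a form of Birgé's rule inside an excess mass interval of Müller and Sawitzki (1991). The others are centers of confidence sets, a familiar device in large deviation efficiency (see Puhalskii and Spokoiny (1998)). They are found by the taut string argument of Hartigan and Hartigan (1985) and Davies and Kovac (2004). The distinction between one confidence level and many was studied for the mean by Devroye, Lerasle, Lugosi and Oliveira (2016).

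## 2. Main results

The observations $X_1,\dots,X_n$, $n\ge3$, are i.i.d. with d.f. $F\in\mathscr E$. Thus $F$ has a density $f$ which is nondecreasing up to some point $\theta$ and nonincreasing from there on. A *unimodal estimator* is one with values in $\mathscr E$. We write $F\{I\}$ for the mass and $|I|$ for the length of an interval $I$, and $B$ for a Brownian bridge. The constant $C$ may change from line to line.

Put $\tau_n=n^{-1/2}\log n$. Among intervals whose ends are two distinct observations, let $\hat I=[\hat a,\hat b]$ maximize $(F_n\{I\}-\tau_n)/|I|$. Call the maximum $\hat\lambda$. Since $1/n<\tau_n<1$, we have $\hat\lambda>0$ and
$$F_n\{I\}-\hat\lambda|I|\le\tau_n\quad\text{for all bounded intervals }I,\text{ with equality at }\hat I.\tag{2.1}$$

Let $G_n$ interpolate $F_n$ linearly between the order statistics. For $x\in\hat I$, let $d^-(x)$ be the largest amount by which $G_n$ rises above one of its chords within $[\hat a,x]$. Let $d^+(x)$ be the largest amount by which it falls below one of its chords within $[x,\hat b]$. Both functions are continuous and nonnegative, and $d^-(\hat a)=d^+(\hat b)=0$. So we may define $\hat\theta$ as the first rational in $(\hat a,\hat b)$, in a fixed enumeration, with
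$$|d^-(\hat\theta)-d^+(\hat\theta)|<1/n.\tag{2.2}$$
Let $\hat F_n$ be the greatest convex minorant of $F_n$ on $(-\infty,\hat\theta]$ and its least concave majorant on $[\hat\theta,\infty)$. Almost surely $\hat\theta$ is not an observation, so $\hat F_n$ is continuous, piecewise linear and in $\mathscr E$.

The flatness of the top of $f$ will be measured by
$$\omega_F(\delta)=\sup\Big\{F\{I\}:\ \int\big(f-F\{I\}/|I|\big)_+\le\delta\Big\},$$
where $I$ runs over bounded nondegenerate intervals. We shall see that $\omega_F(\delta)\to0$ as $\delta\to0$, unless $f$ equals its essential supremum on an interval of positive length.

**THEOREM 2.1.** (i) *For every $F\in\mathscr E$,*
$$P_F\big(\|\hat F_n-F\|\le\|F_n-F\|\big)\to1 .$$
(ii) *There is an absolute constant $C$ such that for all $n\ge 3$ and $F\in\mathscr E$,*
$$P_F\big(\|\hat F_n-F\|>\|F_n-F\|\big)\le C\,\omega_F(2\tau_n).$$
(iii) *Let $\mathscr F\subset\mathscr E$ satisfy $\sup_{\mathscr F}\omega_F(\delta)\to0$ as $\delta\to0$. Let $l\not\equiv0$ be nonnegative, continuous, nondecreasing and of at most polynomial growth. Then*
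$$\limsup_n\ \sup_{F\in\mathscr F}E_F\,l(\sqrt n\|\hat F_n-F\|)\le E\,l(\|B\|).$$
*Hence $\hat F_n$ is a.m. in $\mathscr F$ for this loss whenever $F_n$ is.*

Here a.m. has its strict meaning: the ratio of the maximum risk to the minimax risk over all procedures tends to one.

For the whole family we need two constants. Given points $p_0<p_1<p_2<p_3$, put
$$a_1=p_1-p_0,\quad b=p_2-p_1,\quad a_2=p_3-p_2,\qquad \alpha_j=\frac{a_j}{a_j+b},\quad\beta_j=1-\alpha_j,\quad\sigma_j=\sqrt{\alpha_jb}.$$
For $y=(y_0,\dots,y_3)$ put
$$S_1(y)=y_1+\beta_1y_0+\alpha_1y_2,\qquad S_2(y)=y_2+\beta_2y_3+\alpha_2y_1 .$$
A *configuration* consists of four such points in $[0,1]$, numbers $z_1,z_2\ge0$, and positive radii $r_i\ge\zeta_i$ for $i=0,\dots,3$, where
$$\zeta_1=z_2,\qquad\zeta_2=z_1,\qquad\zeta_0=\zeta_3=\min(z_1,z_2).$$
For a configuration define
$$v_i=\{p_i(1-p_i)(r_i^2-\zeta_i^2)\}^{1/2},\qquad T_j=\frac{2\{\sigma_jz_j+S_j(v)\}}{S_j(r)}.\tag{2.3}$$
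Let $\kappa$ be the supremum of $\min(T_1,T_2)$ over configurations with all $r_i=1$. Let $\kappa_*$ be its supremum over all configurations. We shall prove that
$$1.011<\kappa<1.012,\qquad 1.017<\kappa_*\le\sqrt{17}/4.\tag{2.4}$$
Thus $1.952<2/\kappa^2<1.957$ and $1.88<2/\kappa_*^2<1.94$.

Define
$$R_n(\varepsilon)=\inf_{\phi_n}\ \sup_{F\in\mathscr E}P_F(\|\phi_n-F\|>\varepsilon),$$
where the infimum is over all unimodal estimators, randomized or not.

**THEOREM 2.2.** *Let $0<c<2/\kappa^2<c'$. There are $C,\varepsilon_0>0$ such that for all $n\ge3$ and $0<\varepsilon\le\varepsilon_0$,*
$$C^{-1}e^{-c'n\varepsilon^2}\le R_n(\varepsilon)\le Ce^{-cn\varepsilon^2}.\tag{2.5}$$
*If $\varepsilon=\varepsilon_n\le\varepsilon_0$ and $n\varepsilon_n^2\to\infty$, the upper bound is achieved by estimators which equal $\hat F_n$ with probability tending to one, uniformly in $\mathscr E$.*

**THEOREM 2.3.** *If $0<c<2/\kappa_*^2$, there are unimodal estimators $\phi_n$, not depending on $\varepsilon$, and constants $C,\varepsilon_0>0$ such that*
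$$\sup_{F\in\mathscr E}P_F(\|\phi_n-F\|>\varepsilon)\le Ce^{-cn\varepsilon^2}\qquad(n\ge3,\ 0<\varepsilon\le\varepsilon_0).\tag{2.6}$$
*If $c>2/\kappa_*^2$, no such estimators and constants exist.*

REMARK 1. By (2.5), the least sample size at which a unimodal estimator has accuracy $\varepsilon$ with confidence $1-\delta$ throughout $\mathscr E$ is $(\kappa^2+o(1))\log(1/\delta)/(2\varepsilon^2)$ as $\varepsilon,\delta\to0$. This exceeds the size given by (1.1) by between 2.2 and 2.5 percent, whereas the factor 2 bound quadruples it.

REMARK 2. Take $\varepsilon=t/\sqrt n$ with $t$ large and fixed, and compare (2.5) with (1.1). It follows that no unimodal estimator satisfies (1.2) uniformly in $\mathscr E$, so the convergence in Theorem 2.1(i) cannot be made uniform. We do not settle whether a unimodal estimator can be a.m. in all of $\mathscr E$ for a loss such as $l(x)=x$.

REMARK 3. The uniformity stated in Lo's theorem requires a normalization of the height of $f$. Membership in his class $\mathscr E^*$ depends only on $f$ on $[\theta-2\delta_0,\theta+2\delta_0]$, up to a constant factor. Suppose the class has a member $f_0$ that is positive at the ends of this interval. Our lower bound uses four bounded densities. Dilate them by a factor $s$, replace each near a mode by a translate of this piece of $f_0$ multiplied by $C/s$, and renormalize. For a large fixed $C$ the results lie in $\mathscr E^*$, and they are within $O(1/s)$ in total variation of the dilated densities. Letting $s\to\infty$ for each $n$ shows that the lower bound in (2.5) holds on $\mathscr E^*$ as well.

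We end the section with an example, which contains Lo's classes once the height is bounded above and below. Fix positive $\delta_0,\rho,k,\underline h,\overline h$. Suppose that $\underline h\le f\le\overline h$ on $[\theta-\delta_0,\theta+\delta_0]$ and that Venter's condition holds:
$$m_1:=\inf_{|x-\theta|\le\delta}f(x)\ \ge\ (1+\rho\delta^k)\,m_2,\qquad m_2:=\sup_{|x-\theta|\ge2\delta}f(x),\qquad 0<\delta\le\delta_0 .$$
Then $g=(m_1-m_2)/2\ge\delta^k/C$. Let $I$ have average density $\lambda$, with $\int(f-\lambda)_+\le2\delta g$. This forces $\lambda\ge m_1-g=m_2+g$. Since $\int_I(\lambda-f)_+=\int_I(f-\lambda)_+$, the part of $I$ outside $(\theta-2\delta,\theta+2\delta)$ has length at most $2\delta$. So $F\{I\}\le6\overline h\delta$. The bound in Theorem 2.1(ii) is therefore $O(\tau_n^{1/(k+1)})$ uniformly, although $\hat F_n$ uses none of the five constants.

By Millar's (1979) criterion, $F_n$ is a.m. in any class which, for each smooth compactly supported $h$ with $\int h\varphi=0$, contains $\varphi(1+n^{-1/2}h)$ for all large $n$. Here $\varphi$ is the standard normal density. The logarithms of these densities eventually have second derivative in $[-1.1,-0.9]$. Hence the class with $k=2$, $\rho=\delta_0=\overline h=1$ and $\underline h=1/5$ qualifies, and $\hat F_n$ is a.m. in it for the losses in (iii).

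## 3. Proofs

Write $D=\|F_n-F\|$, and let $\Omega$ be the oscillation of $F_n-F$ on $\hat I$. By (1.1), the event $E_n=\{2D<\tau_n\}$ fails with probability at most $2e^{-(\log n)^2/2}$.

**LEMMA 1.** *On $E_n$ the following hold.*

(a) *$F\{\hat I\}>\hat\lambda|\hat I|$, $\int(f-\hat\lambda)_+\le2\tau_n$, and $|F-F(\theta)|\le2\omega_F(2\tau_n)$ on $\hat I$.*

(b) *$|\hat F_n-F|\le D$ outside $\hat I$.*

(c) *$|\hat F_n-F_n|\le\Omega+3/n$ on $\hat I$.*

*In particular, $\|\hat F_n-F_n\|\le2D+3/n$ on $E_n$.*

PROOF. Every interval has $|F_n\{I\}-F\{I\}|\le2D$. Applying (2.1) to $\hat I$ and to the interval $I'=\{f>\hat\lambda\}$ gives the first two claims of (a). Both intervals have average density above $\hat\lambda$, so both have mass at most $\omega_F(2\tau_n)$. They intersect, and $\theta\in I'$. This proves (a).

By (2.1) for the intervals $[x,\hat b]$, the line $F_n(\hat a-)+\hat\lambda(x-\hat a)$ lies below $F_n$ on $(-\infty,\hat b]$. Hence $\hat F_n(\hat a)=F_n(\hat a-)$, and the slopes of $\hat F_n$ to the left of $\hat a$ are at most $\hat\lambda$. Each of $[X_{(1)},\hat a]$ and $[\hat a,\hat\theta]$ is thus a union of pieces $[u,v]$ on which $\hat F_n$ is linear, with $\hat F_n=F_n(\cdot-)$ at both ends.

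Consider a piece to the left of $\hat a$, with slope $\mu\le\hat\lambda$. The interval $\{f>\mu\}$ contains a point of $\hat I$. So on this piece $f-\mu$ can change sign only from nonpositive to positive. Therefore $F-\hat F_n$ is largest at an end of the piece, where it is at most $D$. Also $\hat F_n\le F_n\le F+D$, and $\hat F_n=F_n=0$ to the left of $X_{(1)}$. The right side is symmetric, and (b) follows.

If $\hat\theta\le\theta$, then $F$ is convex on $[\hat a,\hat\theta]$. Since $0\le G_n-F_n\le1/n$, this gives $d^-(\hat\theta)\le\Omega+1/n$. If $\hat\theta>\theta$, the same bound holds for $d^+(\hat\theta)$. By (2.2), both are at most $\Omega+2/n$. On a piece of $[\hat a,\hat\theta]$, the function $\hat F_n$ is at most $1/n$ below the chord of $G_n$. Hence $0\le F_n-\hat F_n\le d^-(\hat\theta)+1/n$ there. Likewise $0\le\hat F_n-F_n\le d^+(\hat\theta)+1/n$ on $[\hat\theta,\hat b]$. □

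PROOF OF THEOREM 2.1. We begin with (ii). Put $\omega=\omega_F(2\tau_n)$. The level set $\{f>\lambda\}$ with $\int(f-\lambda)_+=\tau_n$ shows that $\omega\ge\tau_n$. We may assume $\omega\le1/8$. Let
$$J=[F(\theta)-2\omega,\ F(\theta)+2\omega]\cap[0,1].$$
By Komlós, Major and Tusnády (1975), we may arrange that $\|\sqrt n(F_n-F)-B\circ F\|\le C\tau_n$ with probability at least $1-1/n$, where $C$ is absolute. Suppose that this event and $E_n$ occur and that $\|\hat F_n-F\|>D$. Lemma 1 gives $D\le\sup_{\hat I}|F_n-F|+\Omega+3/n$. So either $B$ or $-B$ satisfies
$$\sup_{[0,1]}B\le\sup_JB+\operatorname{osc}_JB+C\tau_n.\tag{3.1}$$

The increments of $B$ are invariant in law under cyclic shifts. In computing the probability of (3.1) we may therefore take $J=[0,d]$, with $d\le4\omega\le1/2$. Then (3.1) implies $\sup_{[d,1]}B\le Y:=2\operatorname{osc}_{[0,d]}B+C\tau_n$. Given the path on $[0,d]$, this has probability
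$$1-\exp\{-2Y(Y-B(d))/(1-d)\}\le8Y^2$$
by the reflection principle. Since $EY^2\le C(d+\tau_n^2)\le C\omega$, and the two exceptional probabilities are at most $C\omega$, (ii) follows.

For (i), let $h$ be the essential supremum of $f$ and let $M=\{f=h\}$. We claim that for intervals $I$ with average density $\lambda_I$,
$$\int(f-\lambda_I)_+\to0\quad\text{implies}\quad F\{I\setminus M\}\to0.\tag{3.2}$$
Indeed $\lambda_I\to h$ and $|I|\le1/\lambda_I$. If $h=\infty$, then $|I|\to0$, which suffices. Otherwise $\int_I(h-f)\to0$, so $|I\cap\{f\le h-\delta\}|\to0$ for each $\delta>0$. The mass of $\{h-\delta<f<h\}$ tends to zero with $\delta$, and (3.2) follows. If $F\{M\}=0$, then (3.2) says that $\omega_F(\delta)\to0$, and (i) follows from (ii).

Suppose now that $F\{M\}>0$. We may take $M$ to be a closed interval of modes. By (2.1),
$$\tau_n-2D\le(h-\hat\lambda)|\hat I|,\qquad(h-\hat\lambda)|M|\le\tau_n+2D .$$
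As $D=o_p(\tau_n)$, we get $\hat\lambda=h-o_p(1)$ and $|\hat I|\ge|M|-o_p(1)$. Together with Lemma 1(a) and (3.2), this gives $F\{\hat I\triangle M\}=o_p(1)$. In particular, $\hat I$ contains the middle half $M'$ of $M$ with probability tending to one.

If $\hat\theta$ lies to the right of $M$, then $F$ is concave on $[\hat\theta,\hat b]$ and gives this interval mass $o_p(1)$. On this event $d^+(\hat\theta)=o_p(n^{-1/2})$, by asymptotic equicontinuity of the empirical process. On the other hand, $d^-(\hat\theta)$ is at least the largest rise of $G_n$ above a chord within $M'$. As $F$ is linear on $M'$, $\sqrt n$ times this rise converges in law to the same functional of $B\circ F$. The limit is almost surely positive, because a Brownian path is convex on no interval. By (2.2), the probability that $\hat\theta$ lies to the right of $M$ tends to zero. The same holds on the left.

When $\hat\theta\in M$, Marshall's argument applies. The function $F-D$ is a convex minorant of $F_n$ on $(-\infty,\hat\theta]$, so $F-D\le\hat F_n\le F_n\le F+D$ there, and symmetrically on the right. This proves (i).

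For (iii), Lemma 1 bounds the risk by
$$E\,l(\sqrt nD)+E\big[l(3\sqrt nD+3);\ \|\hat F_n-F\|>D\big]+2l(\sqrt n)e^{-(\log n)^2/2}.$$
The first term does not depend on $F$. It tends to $El(\|B\|)$ by Donsker's theorem and (1.1). The second tends to zero uniformly in $\mathscr F$, by (ii), (1.1) and the Cauchy–Schwarz inequality. The third tends to zero. □

Theorems 2.2 and 2.3 require three more lemmas. For real $x_0<x_1<x_2<x_3$, form $\alpha_j,\beta_j,S_j$ from these points as in Section 2, and put
$$A_j(y)=S_j(-y_0,y_1,-y_2,y_3),\qquad A_j[H]=A_j(H(x_0),\dots,H(x_3)).$$
Then $A_1[H]>0$ means that the average slope of $H$ on $[x_0,x_1]$ exceeds that on $[x_1,x_2]$. Likewise $A_2[H]>0$ means that the average slope on $[x_2,x_3]$ exceeds that on $[x_1,x_2]$. The upper level sets of a unimodal density are intervals, so
$$\min(A_1[H],A_2[H])\le0\qquad\text{for all }H\in\mathscr E.\tag{3.3}$$
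The next lemma says that (3.3) is the only obstacle to finding a unimodal d.f. near several given d.f.'s.

**LEMMA 2.** *Let $\mathscr N$ be a finite nonempty set of pairs $(F,t)$, where $F$ is a continuous d.f. and $0<t<1/4$. Put $L=\max_{\mathscr N}(F-t)$ and $U=\min_{\mathscr N}(F+t)$. Suppose that $L\le U$ and that, for all $x_0<x_1<x_2<x_3$,*
$$\min_{j=1,2}A_j\big(U(x_0),L(x_1),U(x_2),L(x_3)\big)\le0.\tag{3.4}$$
*Then for every $\xi>0$ there is $H\in\mathscr E$ with $\|H-F\|\le t+\xi$ for all $(F,t)\in\mathscr N$.*

PROOF. Assume $\xi<1/4$. Choose a finite grid such that each $F$ gives mass at most $\xi/2$ to each cell, including the two unbounded cells. Consider the continuous functions which are linear on bounded cells, constant on unbounded cells, and between $L$ and $U$ at the grid points. Let $H_0$ minimize $\int (H')^2$ among them. Varying one grid value shows that $H_0=U$ wherever the slope increases and $H_0=L$ wherever it decreases.

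Suppose the least slope were negative, and let $[u,v]$ be a maximal interval with that slope. Then $H_0(u)=L(u)\le L(v)\le H_0(v)$, a contradiction. So $H_0$ is nondecreasing, and hence $\|H_0-F\|\le t+\xi/2$ for every pair.

Suppose $H_0'$ is not unimodal. Then it has a maximal interval of constancy $[x_1,x_2]$ with larger values immediately on both sides. Let $x_0$ be the last point before $x_1$ at which the slope increases, and $x_3$ the first point after $x_2$ at which it decreases. These exist because the slope vanishes outside the grid. At $x_0,\dots,x_3$ the function $H_0$ equals $U,L,U,L$, and both $A_j[H_0]$ are positive. This contradicts (3.4).

The function $H_0$ is below $1/2$ at the first grid point and above $1/2$ at the last. So $H_0'$ has a nondegenerate support $[u,v]$, with $H_0(u)=U(u)>0$ and $H_0(v)=L(v)<1$. Define $H$ to be $H_0$ on $[u,v]$, $\max\{0,H_0(u)-s(u-x)\}$ for $x<u$, and $\min\{1,H_0(v)+s(x-v)\}$ for $x>v$. For small $s>0$ we have $H\in\mathscr E$, and $|H-H_0|\le\xi/2$ between the extreme grid points. To the left of the grid, both $H$ and $F$ lie in $[0,t+\xi/2]$. The right side is symmetric. □

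Let $\mathscr K$ be Finkelstein's (1971) set of absolutely continuous $w$ on $[0,1]$ with $w(0)=w(1)=0$ and $\int (w')^2\le1$. It is compact in the supremum norm, and its members satisfy $|w(u)-w(v)|\le|u-v|^{1/2}$. With $e_p=1_{[0,p]}-p$ we have $w(p)=\int w'e_p$ and $\int e_p^2=p(1-p)$, so $\|w\|\le1/2$. For any d.f. $G$ put
$$\mathscr C(G,r,\eta)=\{F\in\mathscr E:\ \|F-G-r\,w\circ G\|<\eta r\text{ for some }w\in\mathscr K\}.$$
Its members are within $(1/2+\eta)r$ of $G$.

**LEMMA 3.** *Let $q>\kappa_*$. For all sufficiently small $\eta>0$ the following holds. Let $G$ be a d.f., and for $i=0,\dots,3$ let $0<r_i\le\eta$ and $F^i\in\mathscr C(G,r_i,\eta)$. Let $x_0<x_1<x_2<x_3$ and $y_i=F^i(x_i)$. Then $A_j(y)\le qS_j(r)/2$ for at least one $j$. If the $r_i$ are required to be equal, $q>\kappa$ suffices.*

PROOF. Note that $q>1$ by (2.4), whose proof below uses only (2.3). If the lemma fails, there is a sequence of examples, with $\eta\to0$ and functions $w_i\in\mathscr K$, in which
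$$A_j(y)>qS_j(r)/2,\qquad j=1,2.\tag{3.5}$$
Put $p_i=G(x_i)$. Using the weights of the points $x_i$, define
$$\psi_1=\beta_11_{(p_0,p_1]}-\alpha_11_{(p_1,p_2]},\qquad\psi_2=\beta_21_{(p_2,p_3]}-\alpha_21_{(p_1,p_2]}.\tag{3.6}$$
Let $g_j=A_j[G]=\int\psi_j$. We have $A_j(y)\le g_j+(1/2+\eta)S_j(r)$. So eventually, with $c_0=(q-1)/4$,
$$g_j\ge c_0S_j(r).\tag{3.7}$$

Since $\|F^i-F^m\|\le(1/2+\eta)(r_i+r_m)$, we also have
$$A_j[F^j]\ge A_j(y)-(1/2+\eta)S_j(r)>0,\qquad j=1,2 .$$
By (3.3), each $i$ therefore has an index $j(i)$ with $A_{j(i)}[F^i]\le0$, where $j(1)=2$ and $j(2)=1$. As $A_j[w\circ G]=\int w'\psi_j$, this gives
$$g_{j(i)}\le-r_i\int w_i'\psi_{j(i)}+2\eta r_i\le2r_i.\tag{3.8}$$
In particular, $c_0r_1\le g_1\le2r_2$ and $c_0r_2\le g_2\le2r_1$.

Pass to a subsequence along which the $j(i)$ are constant, the $p_i$, the weights and the $w_i$ converge, and
$$g_j/r_1\to\gamma_j\in(0,\infty),\qquad r_i/r_1\to\bar r_i\in(0,\infty].$$
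From now on $p_i,\alpha_j,\beta_j,w_i,\psi_j$ denote the limits, and $a_j,b$ denote the gaps between the $p_i$.

Since $g_j\to0$, we have $\int\psi_j=0$, that is, $\beta_ja_j=\alpha_jb$. The limits $\bar r_1,\bar r_2$ are finite, so (3.8) for $i=1,2$ shows that neither $\psi_j$ vanishes almost everywhere. Hence $\beta_ja_j=\alpha_jb>0$. Thus the $p_i$ are distinct, the limiting weights are the weights of the points $p_i$, and $\int\psi_j^2=\sigma_j^2$. As $\beta_j>0$, (3.7) shows that $\bar r_0$ and $\bar r_3$ are finite too.

Put $z_j=\gamma_j/\sigma_j$. The function $\bar r_iw_i'$ has $L^2$ norm at most $\bar r_i$. By (3.8), its component along $\psi_{j(i)}$ has length at least $z_{j(i)}\ge\zeta_i$. Moreover $e_{p_i}$ is orthogonal to $\psi_{j(i)}$, being constant where $\psi_{j(i)}\ne0$. Bessel's inequality now gives $\bar r_i\ge\zeta_i$ and $\bar r_i|w_i(p_i)|\le v_i$, where $v$ belongs to the configuration $(p,z,\bar r)$. Dividing (3.5) by $r_1$ and passing to the limit, we find
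$$\sigma_jz_j+S_j(v)\ge qS_j(\bar r)/2,\qquad j=1,2 .$$
So $\min(T_1,T_2)\ge q$, contrary to $q>\kappa_*$. If the radii are equal, then all $\bar r_i=1$, and this contradicts $q>\kappa$. □

**LEMMA 4.** *For $0<\eta\le1$ and $c_1<1/2$ there are $C,r_*>0$ such that for all $n$, all $F\in\mathscr E$ and $0<r\le r_*$,*
$$P_F\big(F\notin\mathscr C(F_n,r,\eta)\big)\le Ce^{-c_1nr^2}.$$

PROOF. This is a standard moderate deviation bound, which we prove for completeness. Write $F-F_n=rZ\circ F$, where $Z(u)=(u-\Gamma_n(u))/r$ and $\Gamma_n$ is the sample d.f. of the uniform variables $F(X_i)$. Put $\xi=\eta/4$ and fix an integer $N\ge\xi^{-2}$. Let $Z_N$ interpolate $Z$ linearly on the grid $\{j/N\}$.

Consider the step functions on this grid with mean 0 and variance 1. They are bounded by $\sqrt N$. By compactness there is a finite set of them such that $\|Z_N'\|_2>1+\xi$ implies $\int\psi Z_N'>1$ for some $\psi$ in the set. Now $\int\psi Z_N'=-(nr)^{-1}\sum_i\psi(F(X_i))$. By Bernstein's inequality, each of these events has probability at most $\exp\{-nr^2/(2+2\sqrt Nr/3)\}$.

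A given cell contains more than $2n/N$ observations with probability at most $e^{-n/(3N)}$. Given that it contains $m$ observations, $1\le m\le2n/N$, (1.1) bounds the probability that $|Z-Z_N|>\xi$ somewhere on it by $2\exp(-2n^2r^2\xi^2/m)\le2e^{-nr^2}$. On an empty cell $Z=Z_N$.

For small $r$, all these probabilities sum to at most $Ce^{-c_1nr^2}$. Outside the corresponding events, $w=Z_N/(1+\xi)$ lies in $\mathscr K$ and $\|Z-w\|\le3\xi/2$. Then $\|F-F_n\|\le r$, so $\|w\circ F-w\circ F_n\|\le\sqrt r\le\xi$ for small $r$. Hence $F\in\mathscr C(F_n,r,\eta)$. □

PROOF OF THEOREMS 2.2 AND 2.3. *Upper bounds.* Take $q'>q>\kappa$ for Theorem 2.2 and $q'>q>\kappa_*$ for Theorem 2.3. Choose $\eta$ small enough for Lemma 3, with
$$\eta<\min\{(q-1)/2,\ (q'-q)/8,\ 1/(2q)\}.$$
Let $\mathscr R\subset(0,\eta]$ be a finite set of radii, which is a singleton in the case of Theorem 2.2.

Cover $\mathscr K$ by finitely many sets of diameter at most $\eta$. This shows that each $\mathscr C(F_n,r,\eta)$ has a finite subset within $3\eta r$ of all its members. Let $\mathscr N$ consist of the pairs $(F,qr/2)$ with $r\in\mathscr R$ and $F$ in this subset. Then $L\le F_n\le U$.

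To check (3.4), choose pairs $(F^i,qr_i/2)$ attaining $U(x_0),L(x_1),U(x_2),L(x_3)$. The two quantities in (3.4) are then $A_j(y)-qS_j(r)/2$, so (3.4) follows from Lemma 3. Lemma 2 now provides $H\in\mathscr E$ with $\|H-F\|\le(q/2+4\eta)r$ for all $r\in\mathscr R$ and $F\in\mathscr C(F_n,r,\eta)$. If all these sets are empty, any $H$ will do.

Fix a sequence dense in $\mathscr E$ for the supremum norm. Since $q/2+4\eta<q'/2$, we may define $\phi_n$ as its first member satisfying
$$\|\phi_n-F\|\le q'r/2\qquad\text{for all }r\in\mathscr R,\ F\in\mathscr C(F_n,r,\eta).$$
The sets $\mathscr C$ are open in $\mathscr E$, so this need only be checked for $F$ in the dense sequence. Hence $\phi_n$ is measurable. Take $r_*\le\eta$ in Lemma 4. For $r\in\mathscr R$ with $r\le r_*$,
$$\sup_{F\in\mathscr E}P_F(\|\phi_n-F\|>q'r/2)\le Ce^{-c_1nr^2}.\tag{3.9}$$

For Theorem 2.2, take $\mathscr R=\{2\varepsilon/q'\}$, with $q'$ and $c_1$ chosen so that $4c_1/q'^2\ge c$. This gives the upper bound in (2.5).

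Now replace $\phi_n$ by $\hat F_n$ whenever $\|\hat F_n-F_n\|\le\varepsilon/100$. By (1.1), this adds at most $2\exp\{-2(0.99)^2n\varepsilon^2\}$ to the error probability, and $2(0.99)^2>1.96>c$. If $n\varepsilon_n^2\to\infty$, Lemma 1 shows that the replacement occurs with probability tending to one, uniformly in $\mathscr E$.

For Theorem 2.3, let $\mathscr R$ consist of those numbers $r_*e^{-m\eta}$, $m=0,1,\dots$, which are at least $1/n$. Given $\varepsilon\le q'r_*/2$, let $r$ be the largest number $r_*e^{-m\eta}$ not exceeding $2\varepsilon/q'$. Then $r\ge2e^{-\eta}\varepsilon/q'$. If $r\in\mathscr R$, (3.9) gives (2.6) with exponent $4c_1e^{-2\eta}/q'^2$, which can be made arbitrarily close to $2/\kappa_*^2$. If $r<1/n$, then $n\varepsilon^2$ is bounded, and (2.6) holds after enlarging $C$.

*Lower bounds.* Fix a configuration with $\min(T_1,T_2)>q>0$. By continuity we may assume $0<p_0$ and $p_3<1$. Take $x_i=p_i$ and define $\psi_j$ by (3.6). Let $j(1)=2$ and $j(2)=1$, and let $j(0)=j(3)$ be the index of the smaller $z_j$. Thus $\zeta_i=z_{j(i)}$.

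The $\psi_j$ are linearly independent, so some linear combination $g$ of them has $\int g\psi_j=\sigma_jz_j$ for $j=1,2$. Put
$$h_i=-\frac{\zeta_i\,\psi_{j(i)}}{\sigma_{j(i)}}+(-1)^{i+1}\frac{v_i\,e_{p_i}}{p_i(1-p_i)} .$$
All these functions have integral zero. Since $e_{p_i}$ is orthogonal to $\psi_{j(i)}$,
$$\int h_i^2=r_i^2,\qquad\int_0^{p_i}h_i=(-1)^{i+1}v_i,\qquad\int(g+h_i)\psi_{j(i)}=0.\tag{3.10}$$

Let $F_*$ have density $f_*$ equal to $1$ on $[p_0,p_3]$ and to $1/2$ on $[-p_0,p_0)\cup(p_3,2-p_3]$. Then $F_*(x)=x$ on $[p_0,p_3]$. For small $s>0$, let $G$ and $F^i$ have the densities
$$(1+s\,g\circ F_*)f_*\qquad\text{and}\qquad(1+s\,(g+h_i)\circ F_*)f_* .$$
The density of $F^i$ has five steps. The outer two are lower than the inner three, and by the last identity in (3.10) the middle step is level with one of its neighbors. Hence $F^i\in\mathscr E$.

With $y_i=F^i(p_i)$, (3.10) gives
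$$A_j(y)=s\{\sigma_jz_j+S_j(v)\}>qsS_j(r)/2,\qquad j=1,2 .$$
Put $\varepsilon_i=qsr_i/2$. A function $H$ with $\|H-F^i\|\le\varepsilon_i$ for all four $i$ would have both $A_j[H]>0$. By (3.3), no such $H$ lies in $\mathscr E$. For any unimodal estimator $\phi_n$ there is therefore an $i$ with
$$P_G(\|\phi_n-F^i\|>\varepsilon_i)\ge1/4 .$$

Under $G$, the log likelihood ratio $\sum_m\log(dG/dF^i)(X_m)$ has mean $n\{s^2r_i^2/2+O(s^3)\}$ and variance $O(ns^2)$. By Chebyshev's inequality, it exceeds its mean by more than $C\sqrt n\,s$ with probability at most $1/8$. Changing measure, we obtain for any $c'>2/q^2$, all sufficiently small $s$ and all $n$,
$$P_{F^i}(\|\phi_n-F^i\|>\varepsilon_i)\ge\tfrac18\exp\{-ns^2r_i^2/2-Cns^3-C\sqrt n\,s\}\ge C^{-1}e^{-c'n\varepsilon_i^2}.\tag{3.11}$$

For Theorem 2.2, take all $r_i=1$, $q$ close to $\kappa$, and $s=2\varepsilon/q$. For Theorem 2.3, given $c>2/\kappa_*^2$, choose $q<\kappa_*$ and $c'$ with $2/q^2<c'<c$. With $s$ small and fixed, (3.11) contradicts (2.6) as $n\to\infty$. □

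PROOF OF (2.4). *Lower bounds.* Take $p=(0.345,0.465,0.535,0.655)$, all $r_i=1$, and $z_1=z_2=z$. Then $T_1=T_2=\sigma z+V\sqrt{1-z^2}$, where
$$\sigma^2=\frac{0.84}{19}>0.04421,\qquad V=\frac{31\sqrt{0.248775}+7\sqrt{0.225975}}{19}>0.9889 .$$
Maximizing over $z$ gives $\kappa^2\ge\sigma^2+V^2>1.02213>1.011^2$.

Next take $p=(0,0.45,0.55,1)$, $z_1=z_2=1$ and $r=(1,5,5,1)$. This gives
$$\kappa_*\ge(\sqrt{9.9}+20\sqrt{5.94})/51>1.017 .$$

*Upper bound for $\kappa$.* By symmetry assume $z_1\le z_2$, and put $u_i=p_i-1/2$. When all $r_i=1$,
$$v_i\le p_i(1-p_i)+\tfrac14(1-\zeta_i^2)=\tfrac12-u_i^2-\tfrac14\zeta_i^2,\qquad S_j(u_0^2,\dots,u_3^2)=2u_j^2+b^2\alpha_j/\beta_j .$$
Let $0<\mu<1$, $\nu=1-\mu$ and $x=\nu\beta_2$. Using $\mu u_1^2+\nu u_2^2\ge\mu\nu b^2$, we find
$$\begin{aligned}\mu T_1+\nu T_2-1&\le\mu\sigma_1z_1-\frac{1+x}4z_1^2+\nu\sigma_2z_2-\frac{1-x}4z_2^2-b^2Q\\&\le b\Big(\frac{\mu^2\alpha_1}{1+x}+\frac{\nu^2\alpha_2}{1-x}\Big)-b^2Q,\end{aligned}$$
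where $Q=2\mu\nu+\mu\alpha_1/\beta_1+\nu\alpha_2/\beta_2$.

By continuity we can choose $\mu$ so that $\mu\alpha_1/(1+x)=\nu\alpha_2/(1-x)$. Call the common value $m/2$. Then $m=\mu\alpha_1+\nu\alpha_2\in(0,1)$, and the last bracket equals $m/2$. Also $\mu\ge m/2$ and $\nu=(1-x)m/2+x\ge m/2$. These bounds and Jensen's inequality give $Q\ge m(1-m/2)+m/(1-m)$. Hence
$$\frac Q{m^2}\ge\frac2m+\frac1{1-m}-\frac12\ge\frac52+2\sqrt2 .$$
Therefore
$$\min(T_1,T_2)-1\le \frac{bm}2-b^2Q\le\frac{m^2}{16Q}\le\frac1{40+32\sqrt2}<0.012 .$$

*Upper bound for $\kappa_*$.* Again let $z_1\le z_2$, so that every $\zeta_i\ge z_1$. Suppose $T_1>1$, which forces $z_1>0$. Put $d_i=\{(T_1^2-1)/4+u_i^2\}^{1/2}$. The Cauchy–Schwarz inequality gives $v_i+z_1d_i\le r_iT_1/2$, and (2.3) then yields $\sigma_1\ge S_1(d)$.

Also $S_1(|u_0|,\dots,|u_3|)\ge\beta_1a_1+\alpha_1b=2\sigma_1^2$. By the triangle inequality in the plane, $S_1(d)^2\ge T_1^2-1+4\sigma_1^4$. Thus $T_1^2-1\le\sigma_1^2-4\sigma_1^4\le1/16$. □
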